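\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,dsfont}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\JJ}{\mathrm{J}}

\begin{document}

\title{A short proof of the asymptotic optimality of Bayes-UCB}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the frequentist regret of Bayes-UCB, the bandit algorithm that plays the arm with the largest posterior quantile. Kaufmann proved that a regularized version of this algorithm attains the Lai--Robbins bound in one-dimensional exponential families, whenever the priors have positive densities. We give an elementary and self-contained proof of this theorem. Its main step bounds the expected posterior odds against the optimal arm, using only the Cauchy--Schwarz inequality and convexity. The same proof covers the algorithm without regularization, the quantile of order $1-1/t$, and all priors with full support.
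\end{abstract}

\section{Introduction}

In a stochastic multi-armed bandit model, an agent faces $K\geq 2$ unknown distributions, or arms, with means $\mu_1,\dots,\mu_K$. In each round $t$ she uses her past observations to select an arm $A_t$, and receives a fresh sample from it as a reward. If $\mu^*$ is the largest mean and $N_a(T)$ counts the selections of arm $a$ in the first $T$ rounds, her regret is $\sum_a(\mu^*-\mu_a)\bE[N_a(T)]$. For arms in a one-parameter exponential family, Lai and Robbins \cite{LR85} showed that a strategy whose regret is subpolynomial on every instance must satisfy
\begin{equation}\label{eq:LR}
\liminf_{T\to\infty}\frac{\bE[N_a(T)]}{\log T}\geq\frac{1}{d(\mu_a,\mu^*)}\qquad\text{whenever }\mu_a<\mu^*,
\end{equation}
where $d(\mu,\mu')$ is the Kullback--Leibler divergence between the members of the family with means $\mu$ and $\mu'$. Strategies that attain this bound are called \emph{asymptotically optimal}.

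Bayes-UCB puts a prior on each mean and selects the arm whose posterior has the largest quantile of order $1-1/(t\log^c t)$. It is due to Kaufmann, Capp\'e and Garivier \cite{KCG12}, who analyzed it for Bernoulli arms and uniform priors. The general result is the main theorem of Kaufmann \cite[Theorem~3]{K18}: Bayes-UCB is asymptotically optimal in every one-parameter exponential family, provided that the priors have positive densities, that $c\geq7$, and that the empirical means are clipped to a known compact interval.

That proof compares the quantile with an index of kl-UCB type \cite{CGMMS13}, and has three technical parts \cite[Lemmas~4--6]{K18}. The first is a two-sided estimate of the posterior tails, accurate up to polynomial factors. The second adapts a self-normalized deviation inequality to an exploration rate that depends on the number of draws. The third estimates a sum of deviation probabilities for the suboptimal arm, with a moving threshold. We know of no simpler proof of the general theorem. The later extension of Bayes-UCB to approximate posteriors \cite{HLMZ23} is for Bernoulli arms, and also goes through two-sided tail estimates.

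Our contribution is a proof that needs none of these three parts. The index of the optimal arm can fall below a fixed threshold at time $t$ only if the posterior odds that its mean is below this threshold are at least $t-1$. The number of such rounds is therefore at most the sum of these odds over all sample sizes. In turn, the odds are bounded by a mixture of likelihood ratios, whose expectations are explicit and decrease geometrically. The only deviation inequality that we use is Chernoff's, for a fixed number of samples from the suboptimal arm.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:BayesUCB} states the theorem, relates our approach to the literature on Thompson Sampling, and gives the whole proof. The appendix treats a by-product for Thompson Sampling and is not needed for the main result.

\paragraph{Notation} The successive rewards of arm $a$ form an i.i.d.\ sequence $(Y_{a,s})_{s\geq1}$, and $\hat\mu_{a,n}=\frac1n\sum_{s=1}^nY_{a,s}$. After $t$ rounds, the empirical mean of arm $a$ is thus $\hat\mu_{a,N_a(t)}$. The arms are numbered so that $\mu_1=\mu^*$.

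\section{Exponential family bandit models}\label{sec:model}

\subsection{Rewards and Kullback--Leibler divergence}

Let $\Theta=\,]\theta^-,\theta^+[$ be an open interval. For $\theta\in\Theta$, let $\nu_\theta$ be the probability distribution with density $\exp(\theta x-b(\theta))$ with respect to a fixed reference measure. Its mean is $\dot b(\theta)$ and its variance is $\ddot b(\theta)>0$, so $\dot b$ is a continuous increasing bijection from $\Theta$ onto an open interval $\JJ$. Arm $a$ has distribution $\nu_{\theta_a}$ and mean $\mu_a=\dot b(\theta_a)$. Since each density integrates to one,
\begin{equation}\label{eq:mgf}
\bE\left[e^{ns\hat\mu_{a,n}}\right]=e^{n[b(\theta_a+s)-b(\theta_a)]}\qquad\text{whenever }\theta_a+s\in\Theta.
\end{equation}
The Kullback--Leibler divergence between $\nu_\theta$ and $\nu_\lambda$ is
\begin{equation}\label{eq:KL}
\KL(\theta,\lambda)=b(\lambda)-b(\theta)-\dot b(\theta)(\lambda-\theta).
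\end{equation}
It is continuous, it is positive for $\theta\neq\lambda$, and $d(\mu_a,\mu^*)=\KL(\theta_a,\theta_1)$. For $\alpha\in\,]\theta_a,\theta^+[$, Markov's inequality and \eqref{eq:mgf} with $s=\alpha-\theta_a$ give Chernoff's bound
\begin{equation}\label{eq:Chernoff}
\bP\big(\hat\mu_{a,n}>\dot b(\alpha)\big)\leq e^{-n\KL(\alpha,\theta_a)}.
\end{equation}

\subsection{Posterior distributions}

Through the bijection $\dot b$, a prior on the mean of arm $a$ corresponds to a probability distribution $\pi_a$ on $\Theta$. We say that it has \emph{full support} if it gives positive mass to every nonempty open subinterval. This holds in particular if the prior on the mean has a positive density on $\JJ$. Given $n$ observations with average $x$, the posterior on the natural parameter is
\[
\pi_{a,n,x}(d\theta)=\frac{e^{n\ell_x(\theta)}\,\pi_a(d\theta)}{\int_\Theta e^{n\ell_x}\,d\pi_a},\qquad\text{where }\ \ell_x(\theta)=\theta x-b(\theta).
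\]
The denominator is finite for $x\in\JJ$, because $\ell_x$ then attains its maximum. It is also almost surely finite for $x=\hat\mu_{a,n}$, because $\int e^{n[\ell_x(\theta)-\ell_x(\theta_a)]}\pi_a(d\theta)$ then has expectation one by \eqref{eq:mgf}.

\section{Bayes-UCB: an analysis through posterior odds}\label{sec:BayesUCB}

\subsection{Algorithm and main result}

Fix $\mu_0^-\in\JJ\cup\{-\infty\}$ and $\mu_0^+\in\JJ\cup\{+\infty\}$ such that $\mu_0^-\leq\mu_a\leq\mu_0^+$ for every arm $a$, and set
\[
\bar\mu_{a,n}=\min\big(\max(\hat\mu_{a,n},\mu_0^-),\mu_0^+\big).
\]
Finite bounds give the regularization of \cite{K18}, and infinite bounds give $\bar\mu_{a,n}=\hat\mu_{a,n}$. In all cases,
\begin{equation}\label{eq:between}
\bar\mu_{a,n}\ \text{ lies between }\ \hat\mu_{a,n}\ \text{ and }\ \mu_a.
\end{equation}

Let $h(t)=t\log^ct$. The index $\bar q_a(t)$ is the quantile of order $1-1/h(t)$ of the mean $\dot b(\theta)$, when $\theta$ has distribution $\pi_{a,n,\bar\mu_{a,n}}$ with $n=N_a(t)$. As usual, the quantile of order $\alpha$ of a distribution function $F$ is $\inf\{y:F(y)\geq\alpha\}$. Bayes-UCB begins with one draw of each arm and then plays
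\[
A_{t+1}\in\operatorname*{argmax}_a\ \bar q_a(t),
\]
with ties broken in any way. Since $h(2)$ may be smaller than one, the index need not be defined at $t=2$. When $K=2$ we therefore allow any choice of $A_3$.

\begin{theorem}\label{thm:main}
Let $c\geq0$ and let the priors have full support. For every arm $a$ with $\mu_a<\mu^*$ and every $\varepsilon>0$, Bayes-UCB satisfies
\[
\bE[N_a(T)]\leq\frac{1+\varepsilon}{d(\mu_a,\mu^*)}\log T+O_\varepsilon(1).
\]
\end{theorem}

Hence Bayes-UCB attains the bound \eqref{eq:LR}. Theorem~3 of \cite{K18} is the case of positive densities, $c\geq7$ and finite $\mu_0^\pm$, and is stated with the remainder $o_\varepsilon(\log T)$. Theorem~\ref{thm:main} also covers the algorithm with no clipping and $c=0$, the value recommended for practical use in \cite{KCG12}. An explicit bound is given in \eqref{eq:final} below.

\subsection{Connection with Thompson Sampling}

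Thompson Sampling \cite{T33} draws one sample from the posterior of each arm, independently, and plays the arm with the largest sample. Agrawal and Goyal \cite{AG13} analyzed it by means of the expected posterior odds against the optimal arm. Their argument was put in general form in \cite[Theorem~1]{Giro} and \cite[Theorem~36.2]{LS20}. We borrow this quantity from them, and show in \eqref{eq:path} that Bayes-UCB obeys the same decomposition along every trajectory.

The hard part of that approach is to bound the expected odds. This is done in \cite{AG13} for Beta posteriors, through estimates on binomial distributions. Later works reach more general models by changing the sampling distribution, to a specially designed one in \cite{JXXA22} and to a fractional posterior in \cite{JPBM23}. For the exact posterior in exponential families, asymptotic optimality was obtained in \cite{KKM13} with the Jeffreys prior, by a different method. Lemma~\ref{lem:tails} below bounds the expected odds for the exact posterior and a general prior, so it also has the following consequence, proved in Appendix~\ref{app:TS}.

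\begin{proposition}\label{prop:TS}
If the priors have full support, the conclusion of Theorem~\ref{thm:main} holds for Thompson Sampling.
\end{proposition}

\subsection{Two bounds on posterior tails}\label{sec:tails}

Fix a suboptimal arm $a$ and a number $0<\delta<(\theta_1-\theta_a)/5$. Between $\theta_a$ and $\theta_1$ we place, from left to right, an interval, a threshold and a second interval:
\[
I_a=\,]\theta_a+\delta,\theta_a+2\delta[\,,\qquad w=\theta_1-3\delta,\qquad I_1=\,]\theta_1-2\delta,\theta_1-\delta[\,.
\]
The priors enter our bounds only through the positive numbers $p_a=\pi_a(I_a)$ and $p_1=\pi_1(I_1)$. We also set
\[
D=\KL(\theta_a+2\delta,w)>0,\qquad \kappa=\int_w^{w+\delta}\big[\dot b(u+\delta)-\dot b(u)\big]du>0.
\]
For $i\in\{1,a\}$, the posterior mass above the threshold after $n$ draws is
\[
G_{i,n}=\pi_{i,n,\bar\mu_{i,n}}\big(\,]w,\theta^+[\,\big).
\]

\begin{lemma}\label{lem:tails}
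For all $n\geq1$:
\begin{enumerate}
\item $\displaystyle\bE\left[\frac1{G_{1,n}}-1\right]\leq\frac{2}{p_1}e^{-n\kappa}$;
\item if $\hat\mu_{a,n}\leq\dot b(\theta_a+\delta)$, then $\displaystyle G_{a,n}\leq\frac1{p_a}e^{-nD}$.
\end{enumerate}
\end{lemma}

In both parts we restrict a denominator to a set of positive prior mass, as is classical in proofs of posterior consistency \cite{S65}. What matters in the first part is that $I_1$ lies strictly to the left of $\theta_1$. The likelihood ratio of $\theta\leq w$ against the true parameter has expectation one, whereas against $\lambda\in I_1$ its expectation is exponentially small.

\paragraph{Proof} \emph{Part 1.} Let $x=\bar\mu_{1,n}$. By the Cauchy--Schwarz inequality,
$p_1^2\leq\int_{I_1}e^{n\ell_x}d\pi_1\int_{I_1}e^{-n\ell_x}d\pi_1$. As $I_1$ lies above $w$,
\begin{equation}\label{eq:odds}
\frac1{G_{1,n}}-1\leq\frac{\int_{\theta\leq w}e^{n\ell_x}d\pi_1}{\int_{I_1}e^{n\ell_x}d\pi_1}
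\leq\frac1{p_1^2}\int_{\theta\leq w}\int_{\lambda\in I_1}e^{n[\ell_x(\theta)-\ell_x(\lambda)]}\,\pi_1(d\lambda)\,\pi_1(d\theta).
\end{equation}
Fix $\theta\leq w$ and $\lambda\in I_1$, and let $s=\theta-\lambda$. By \eqref{eq:between} and then Jensen's inequality,
\[
\bE\left[e^{nsx}\right]\leq\bE\left[e^{ns\hat\mu_{1,n}}\right]+e^{ns\mu_1}\leq2\,\bE\left[e^{ns\hat\mu_{1,n}}\right].
\]
The point $\theta_1+s$ lies between $\theta$ and $\theta_1$, hence in $\Theta$, and \eqref{eq:mgf} gives
\begin{align*}
\bE\left[e^{n[\ell_x(\theta)-\ell_x(\lambda)]}\right]
&\leq2\exp\Big(n\big[b(\theta_1+\theta-\lambda)-b(\theta_1)-b(\theta)+b(\lambda)\big]\Big)\\
&=2\exp\left(-n\int_\theta^\lambda\big[\dot b(u+\theta_1-\lambda)-\dot b(u)\big]du\right)\ \leq\ 2e^{-n\kappa}.
\end{align*}
The last step holds because $\dot b$ is increasing, $\theta_1-\lambda\geq\delta$ and $[\theta,\lambda]\supseteq[w,w+\delta]$. It remains to take expectations in \eqref{eq:odds}, where the domain of integration has mass at most $p_1$.

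\emph{Part 2.} Let $x=\bar\mu_{a,n}$ and $\beta=\theta_a+2\delta$. By \eqref{eq:between}, $x\leq\dot b(\theta_a+\delta)$. The function $\ell_x$, whose derivative is $x-\dot b$, is thus nonincreasing on $[\theta_a+\delta,\theta^+[$, and
\[
G_{a,n}\leq\frac{\int_{\theta>w}e^{n\ell_x}d\pi_a}{\int_{I_a}e^{n\ell_x}d\pi_a}\leq\frac{e^{n\ell_x(w)}}{p_a\,e^{n\ell_x(\beta)}}.
\]
Since $x\leq\dot b(\beta)$ and $\beta<w$, formula \eqref{eq:KL} shows that
$\ell_x(\beta)-\ell_x(w)=b(w)-b(\beta)-x(w-\beta)\geq D$. \qed

\subsection{Finite-time analysis}\label{sec:finite}

We now prove Theorem~\ref{thm:main}. Let $T\geq3$ and
\[
Z=\sum_{n\geq1}\left(\frac1{G_{1,n}}-1\right).
\]
Arm $a$ is drawn at most twice in the first $\max(K,3)$ rounds. Consider a time $t$ with $\max(K,3)\leq t<T$ and $A_{t+1}=a$, and note that $t\leq h(t)\leq h(T)$. Since $\bar q_1(t)\leq\bar q_a(t)$, at least one of the following cases occurs.
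\begin{itemize}
\item $\bar q_1(t)\leq\dot b(w)$. By the definition of a quantile, $G_{1,N_1(t)}\leq1/h(t)\leq1/t$. Hence $t\leq1+Z$, and there are at most $Z$ such times.
\item $\bar q_a(t)>\dot b(w)$. Then $G_{a,N_a(t)}>1/h(t)\geq1/h(T)$. Distinct such times have distinct values of $N_a(t)$, because arm $a$ is drawn after each of them.
\end{itemize}
(Bounding the last time at which the optimal index is too low is a device also used for kl-UCB in \cite[Chapter~10]{LS20}.) Therefore, almost surely,
\begin{equation}\label{eq:path}
N_a(T)\leq2+Z+\sum_{n\geq1}\ind_{\left(G_{a,n}>1/h(T)\right)}.
\end{equation}

We take expectations, using $\sum_{n\geq1}e^{-ny}\leq1/y$ for $y>0$. The first part of Lemma~\ref{lem:tails} gives $\bE[Z]\leq2/(p_1\kappa)$. By the second part, $G_{a,n}>1/h(T)$ requires either $n<\log(h(T)/p_a)/D$ or $\hat\mu_{a,n}>\dot b(\theta_a+\delta)$, and the probability of the latter event is bounded in \eqref{eq:Chernoff}. We obtain
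\begin{equation}\label{eq:final}
\bE[N_a(T)]\leq\frac{\log T+c\log\log T+\log(1/p_a)}{\KL(\theta_a+2\delta,\theta_1-3\delta)}+\frac1{\KL(\theta_a+\delta,\theta_a)}+\frac2{p_1\kappa}+2.
\end{equation}
As $\delta\to0$, the first denominator tends to $d(\mu_a,\mu^*)$. Choose $\delta$ so that it is strictly larger than $d(\mu_a,\mu^*)/(1+\varepsilon)$. The slack absorbs the term in $\log\log T$, and Theorem~\ref{thm:main} follows. \qed

\section{Conclusion}

The asymptotic optimality of Bayes-UCB follows from a counting argument and from the moment generating function of the exponential family. The clipping, the factor $\log^ct$ and the existence of prior densities play no role in it. The bound \eqref{eq:final} also describes the effect of the priors: a small mass $p_a$ near the suboptimal arm costs a term in $\log(1/p_a)$, while a small mass $p_1$ near the optimal arm costs a term in $1/p_1$. We have not tried to optimize these terms. The other results of \cite{K18}, on variants of kl-UCB and on the Bayes risk, are not addressed here.

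\appendix

\section{Proof of Proposition~\ref{prop:TS}}\label{app:TS}

We reproduce the decomposition of \cite{AG13,Giro} for completeness. The notation is that of Section~\ref{sec:tails} with no clipping, and $G_{i,0}=\pi_i(\,]w,\theta^+[\,)$. Let $\mathcal F_t$ be the history of the first $t$ rounds, and let $\tilde\theta_i(t)$ be the posterior samples used to choose $A_{t+1}$. Write $g_t=G_{1,N_1(t)}$ and $m_t=\bP(\max_{i\neq1}\tilde\theta_i(t)\leq w\mid\mathcal F_t)$. The samples are independent given $\mathcal F_t$, so
\[
\bP\big(A_{t+1}=a,\ \tilde\theta_a(t)\leq w\mid\mathcal F_t\big)\leq(1-g_t)m_t
\quad\text{and}\quad
\bP(A_{t+1}=1\mid\mathcal F_t)\geq g_tm_t.
\]
It follows that
\[
\bP\big(A_{t+1}=a,\ \tilde\theta_a(t)\leq w\big)\leq\bE\left[\left(\frac1{g_t}-1\right)\ind_{(A_{t+1}=1)}\right].
\]
Moreover, $\bP(\tilde\theta_a(t)>w\mid\mathcal F_t)=G_{a,N_a(t)}$, and so
\[
\bP\big(A_{t+1}=a,\ \tilde\theta_a(t)>w\big)\leq\frac1T+\bP\big(A_{t+1}=a,\ G_{a,N_a(t)}>1/T\big).
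\]
We sum these two bounds over $0\leq t<T$. Each value of $N_i(t)$ occurs at most once together with $A_{t+1}=i$, hence
\[
\bE[N_a(T)]\leq1+\sum_{n\geq0}\bE\left[\frac1{G_{1,n}}-1\right]+\sum_{n\geq0}\bP\big(G_{a,n}>1/T\big).
\]
The two terms with $n=0$ add up to at most $1/p_1$. The remaining sums were bounded in Section~\ref{sec:finite}, with $c=0$. Thus \eqref{eq:final} holds with $c=0$ and an additional term $1/p_1$, and the same choice of $\delta$ completes the proof. \qed

\end{document}
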